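\documentclass[11pt,onecolumn,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lin}{Lin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ec}{\eta^{c}_{\Tr}}
\newcommand{\xc}{\check\eta^{c}_{\Tr}}
\newcommand{\dyad}[1]{|#1\rangle\!\langle #1|}

\title{Complete Contraction Coefficients: Uncomputability\\ and the Limits of Doeblin Bounds}
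\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Doeblin coefficient gives a semidefinite upper bound on the complete trace-distance contraction coefficient $\ec$ of a channel, which measures the loss of distinguishability in the presence of a quantum reference system. We show that no refinement of this bound can be both computable and tight. From any Turing machine we construct a \emph{classical} channel for which $\ec=\cos^2(\pi/8)$ if the machine halts and $\ec\leq\cos^2(\pi/8)-10^{-3}$ if it does not. For quantum channels we prove more: no algorithm approximates the contraction gap $1-\ec$, which is the quantity that Doeblin coefficients estimate, within any constant factor. The same holds for the complete expansion coefficient. It follows that no computable hierarchy of upper bounds converges to $\ec$, and that no computable reference dimension suffices to approximate it. In operational terms, the optimal entanglement-assisted probability of sending a single bit through a single use of a classical channel is uncomputable. The proof reduces the games of $\mathsf{MIP}^*=\mathsf{RE}$, with an explicit constant gap, to games in which one player receives one bit and the other returns one bit.
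\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $T(\rho,\sigma)\coloneqq\frac12\|\rho-\sigma\|_1$. The contraction coefficient $\eta_{\Tr}(\cN)$ of a channel $\cN_{A\to B}$ is the supremum of $T(\cN(\rho),\cN(\sigma))/T(\rho,\sigma)$ over distinct input states. For a classical channel with transition probabilities $W(y|x)$, Dobrushin's formula~\cite{Dob56} makes it easy to evaluate:
\begin{equation}\label{eq:dobrushin}
\eta_{\Tr}(\cW)=\max_{x,x'}\frac12\sum_y\left|W(y|x)-W(y|x')\right|.
\end{equation}

When the noise acts on only part of a system, a reference has to be included. George, Hirche, Nuradha, and Wilde~\cite{GHNW} therefore studied the complete contraction coefficient
\begin{equation}\label{eq:def-ec}
\ec(\cN)\coloneqq\sup_{R}\ \sup_{\substack{\rho_{RA}\neq\sigma_{RA}\\ \rho_R=\sigma_R}}
\frac{T(\cN(\rho_{RA}),\cN(\sigma_{RA}))}{T(\rho_{RA},\sigma_{RA})},
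\end{equation}
where $R$ has arbitrary finite dimension and $\cN$ acts on $A$. Replacing both suprema by infima gives their complete expansion coefficient $\xc(\cN)$. Building on~\cite{Wolf,Hir24}, they proved that
\begin{equation}\label{eq:doeblin-bounds}
1-\ec(\cN)\geq\alpha(\cN),\qquad \xc(\cN)\geq1-\check\alpha(\cN).
\end{equation}
Here the quantum Doeblin coefficient $\alpha(\cN)$ is the largest trace of a Hermitian $X$ for which $\cN-\mathcal R^X$ is completely positive, with $\mathcal R^X(\cdot)\coloneqq\Tr[\cdot]X$, and $\check\alpha$ is a reverse Doeblin coefficient. Both are semidefinite programs (SDPs). The bounds of~\cite{GHNW} on barren plateaus, error mitigation, and decoupling times use $\alpha$ as a computable substitute for $1-\ec$. We call $1-\ec$ the \emph{contraction gap}.

The substitute can be poor, and~\cite{GHNW} develops several variants of $\alpha$ as well as an SDP hierarchy. This leads to a basic question: can some computable coefficient capture the contraction gap, at least up to a constant factor? Without a reference system, the only obstacle is running time. Delsol, Fawzi, Kochanowski, and Ramachandran~\cite{DFKR} showed that $\eta_{\Tr}$ is NP-hard to approximate for quantum channels, but they also gave SDP upper bounds that converge to it (see also~\cite{TT26}). With a reference system, the dimension in~\eqref{eq:def-ec} is unbounded, a difficulty noted in~\cite{HGNW26}.

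\subsection{Summary of Contributions}

We answer the question in the negative. Our results are as follows; see also Table~\ref{tab:summary}.
\begin{enumerate}
\item For classical channels, distinguishing $\ec=\cos^2(\pi/8)$ from $\ec\leq\cos^2(\pi/8)-10^{-3}$ is as hard as the halting problem (Theorem~\ref{thm:main}). A quantum reference thus turns~\eqref{eq:dobrushin} into an uncomputable quantity.

\item For quantum channels, no algorithm approximates $\xc$ or $1-\ec$ within any constant factor (Theorems~\ref{thm:expansion} and~\ref{thm:gap}). Every computable replacement for either bound in~\eqref{eq:doeblin-bounds} is therefore loose by arbitrarily large factors.

\item We deduce that no computable hierarchy of upper bounds converges to $\ec$ and that no computable reference dimension suffices. The entanglement-assisted success probability for one bit and the decoupled indistinguishability time of~\cite{GHNW} are uncomputable as well (Section~\ref{sec:applications}).
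\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}\hline\hline
Task & $\eta=\eta_{\Tr}$ & $\eta=\ec$\\ \hline\hline
Evaluate $\eta$ for a classical channel & Eq.~\eqref{eq:dobrushin} & uncomputable (Thm.~\ref{thm:main})\\ \hline
Find $1-\eta$ within a constant factor & computable & uncomputable (Thm.~\ref{thm:gap})\\ \hline
Converge to $\eta$ from above & SDPs~\cite{DFKR} & impossible (Cor.~\ref{cor:hierarchy})\\ \hline
Decide whether $\eta=1$ & NP-hard~\cite{DFKR} & linear algebra (Prop.~\ref{prop:positive})\\ \hline\hline
\end{tabular}
\caption{Trace-distance contraction without and with a reference system.}
\label{tab:summary}
\end{table}

The source of uncomputability is $\mathsf{MIP}^*=\mathsf{RE}$~\cite{JNVWY}. That theorem has already been applied to one-shot entanglement-assisted zero-error coding, with restricted assistance by Bhattacharyya, Mehta, and Zhao~\cite{BMZ26}, and with arbitrary finite-dimensional assistance by Douglas and Mghirbi~\cite{DM26}. In those results the number of messages is part of the instance. A contraction coefficient compares exactly two states, and so it corresponds to the two-message problem of~\cite{PLMKR,HMSW}. For two messages the zero-error question is decidable.

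We therefore need hard games in which one player has two questions and the other has two answers. Natarajan and Zhang~\cite{NZ23} obtained hardness with a constant number of questions and long answers, and Cleve, Culf, and Taller~\cite{CCT26} obtained it with binary answers and many questions. Neither result gives the combination needed here, which we prove in Corollary~\ref{cor:bit}. Our reductions are computable but do not run in polynomial time.

In our construction, the sender encodes one message by sampling a question of a game and answering it. She encodes the other by measuring the question register in the Fourier basis. The channel tests that certain functions of the two outcomes anticommute. Letting a player sample her own question is the idea of introspection~\cite{NW19,JNVWY}, and testing Pauli relations with the CHSH game~\cite{CHSH,Tsi80} appears in~\cite{NV17}. The new points are that a single family of anticommutation tests between two measurements can enforce an entire game, and that this family admits a dimension-free soundness analysis (Lemma~\ref{lem:decoding} and Proposition~\ref{prop:soundness}).

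\section{Preliminaries}

All Hilbert spaces are finite dimensional, and identity maps and identity tensor factors are left implicit. We write $\Lin(A)$ for the operators on $A$ and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. A classical channel acts as $\cW(\rho)=\sum_{x,y}W(y|x)\langle x|\rho|x\rangle\dyad{y}$. A channel is \emph{rational} if its Choi operator has entries in $\mathbb Q(i)$. Turing machines are run on the empty input.

\subsection{Complete Contraction and Fidelity}

\begin{lemma}\label{lem:forms}
For every channel $\cN$,
\begin{equation}\label{eq:forms}
\ec(\cN)=\sup_{\substack{M_{RA}\neq0\\ \Tr_A[M]=0}}\frac{\|\cN(M)\|_1}{\|M\|_1}
=\sup_{\rho_R=\sigma_R}T(\cN(\rho_{RA}),\cN(\sigma_{RA})),
\end{equation}
whether or not $M$ is required to be Hermitian. Moreover, $\xc(\cN)$ is the infimum of the ratio in~\eqref{eq:forms} over Hermitian $M$.
\end{lemma}

\begin{proof}
If $M$ is Hermitian and $\Tr_A[M]=0$, its positive and negative parts have the same marginal on $R$. Hence $M$ is a multiple of $\rho-\sigma$ for orthogonal states with $\rho_R=\sigma_R$. Since $T\leq1$, with equality for orthogonal states, all claims about Hermitian $M$ follow. For general $M$, add a qubit to $R$ and use $|0\rangle\!\langle1|\otimes M+|1\rangle\!\langle0|\otimes M^\dagger$. This doubles both norms.
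\end{proof}

Let $f(\rho,\sigma)\coloneqq\|\sqrt\rho\sqrt\sigma\|_1$. We use Uhlmann's theorem and a Fuchs--van de Graaf inequality~\cite[Ch.~3]{Wat18}: for vectors $\psi,\phi\in S\otimes S'$, not necessarily normalized, and for states $\rho,\sigma$,
\begin{equation}\label{eq:uhlmann}
f(\psi_S,\phi_S)=\big\|\Tr_S[|\psi\rangle\!\langle\phi|]\big\|_1,\qquad f(\rho,\sigma)^2+T(\rho,\sigma)^2\leq1.
\end{equation}
Given states with $\rho_R=\sigma_R$, choose purifications $\psi_{RA'A}$ and $\phi_{RA'A}$. We call
\begin{equation}\label{eq:overlap}
M_{A'A}\coloneqq\Tr_R[|\psi\rangle\!\langle\phi|]
\end{equation}
an \emph{overlap operator} of the pair. By~\eqref{eq:uhlmann}, $\|M\|_1=1$. Conversely, every Hermitian $M=\sum_im_i\dyad{i}$ with $\|M\|_1=1$ is the overlap operator of the pair purified by
\begin{equation}\label{eq:code}
|\psi\rangle=\sum_i\sqrt{|m_i|}\,|i\rangle_R|i\rangle_{A'A},\qquad
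|\phi\rangle=\sum_i\operatorname{sgn}(m_i)\sqrt{|m_i|}\,|i\rangle_R|i\rangle_{A'A}.
\end{equation}
These vectors have equal marginals on $R$, and both have marginal $|M|$ on $A'A$.

\subsection{Nonlocal Games}

In a nonlocal game $\cG$, two players receive questions drawn from a finite distribution and return answers from finite sets. The entangled value $\omega^*(\cG)$ is the supremum of their winning probability over finite-dimensional shared states and local measurements, which may be assumed projective. We rely on two results.

\begin{fact}[Ji, Natarajan, Vidick, Wright, and Yuen {\cite[Sec.~12]{JNVWY}}]\label{fact:mip}
There is an algorithm that maps a Turing machine to a game with the following properties.
\begin{enumerate}
\item If the machine halts, there are projective measurements $(A^u_i)_i$ and $(B^v_j)_j$ on a common finite-dimensional space such that, for every question pair $(u,v)$ of positive probability, $A^u_i$ and $B^v_j$ commute, and $A^u_iB^v_j=0$ whenever $(i,j)$ loses.
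\item If the machine does not halt, the entangled value is at most $1/2$.
\end{enumerate}
\end{fact}

The measurements in Item~1 are those of the perfect ``projective, consistent, and commuting'' strategy of~\cite{JNVWY}, restricted to the support of one player's reduced state.

\begin{fact}[Jain, Pereszl\'enyi, and Yao~\cite{JPY14}]\label{fact:repetition}
There is a universal constant $c>0$ with the following property. Suppose that the two questions of $\cG$ are independent, that both players answer in a set $\Sigma$ with $|\Sigma|\geq2$, and that $\omega^*(\cG)\leq1-\varepsilon$. Then the $k$-fold parallel repetition satisfies $\omega^*(\cG^k)\leq(1-\varepsilon^3)^{ck/\log|\Sigma|}$.
\end{fact}

\section{Agreement Games}

In this section, we put the games of Fact~\ref{fact:mip} into a convenient form and prove the estimate that will transfer their hardness to channels.

\subsection{Definition and Hardness}

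\begin{definition}[Agreement Game]\label{def:agreement}
An agreement game consists of a question set $H=\mathbb F_2^n$ with $N\coloneqq|H|\geq4$, finite sets $\Sigma$ of answers and $\cL$ of labels, and functions $\ell_{z,z'}\colon\Sigma\to\cL$ for $z,z'\in H$. The questions $z,z'$ are independent and uniform. Answers $a,a'$ win if $\ell_{z,z'}(a)=\ell_{z',z}(a')$.

For any family of operators $(E_{z,a})_{z\in H,a\in\Sigma}$, we write
\begin{equation}\label{eq:coarse}
E^{z,z'}_\lambda\coloneqq\sum_{a:\,\ell_{z,z'}(a)=\lambda}E_{z,a}.
\end{equation}
The game is \emph{satisfiable} if there are projective measurements $(E_{z,a})_a$ on some $\mathbb C^d$, one for each $z$, such that $E^{z,z'}_\lambda=E^{z',z}_\lambda$ for all $z,z',\lambda$.
\end{definition}

\begin{proposition}\label{prop:agreement}
There is an algorithm that maps a Turing machine to an agreement game $\cG$ such that $\cG$ is satisfiable if the machine halts, and $\omega^*(\cG)\leq10^{-4}$ otherwise.
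\end{proposition}

The proof is a standard oracularization followed by parallel repetition. It is given in Appendix~\ref{app:agreement}.

\subsection{A Decoding Lemma}

Suppose that a single measurement returns both a question $z$ and an answer $a$. The next lemma says that, for a game of small value, no representation of $H$ can shift the question while keeping the answers in agreement.

\begin{lemma}[Decoding]\label{lem:decoding}
Let $\cG$ be an agreement game with $\omega^*(\cG)\leq\omega$, where $\omega>0$. Let $(P_{z,a})_{z\in H,a\in\Sigma}$ be mutually orthogonal projections, and let $s\mapsto U_s$ be a unitary representation of $H$ on the same space. If $Y$ is Hermitian, commutes with every $U_s$, and satisfies $\|Y\|_2\leq1$, then
\begin{equation}\label{eq:decoding}
\frac1N\sum_{z,z'\in H}\sum_{\lambda\in\cL}\big\|P^{z,z'}_\lambda\,U_{z+z'}Y\,P^{z',z}_\lambda\big\|_2^2\leq4\sqrt\omega .
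\end{equation}
\end{lemma}

\begin{proof}
Each $U_s$ is a Hermitian unitary. Set $S_{z,a}\coloneqq U_zP_{z,a}U_z$ and $\bar S\coloneqq\frac1N\sum_{z,a}S_{z,a}$, and define a seminorm on operators by
\begin{equation}
\mathsf n(X)^2\coloneqq\E_{z,z'}\sum_\lambda\big\|S^{z,z'}_\lambda XS^{z',z}_\lambda\big\|_2^2
=\E_{z,z'}\sum_{(a,a')\text{ winning}}\Tr[X^\dagger S_{z,a}XS_{z',a'}].
\end{equation}
Since $U_{z+z'}Y=U_zYU_{z'}$, the left-hand side of~\eqref{eq:decoding} equals $N\mathsf n(Y)^2$. We have two bounds:
\begin{equation}\label{eq:two-bounds}
\mathsf n(X)^2\leq\omega\|X\|_2^2,\qquad \mathsf n(X)^2\leq\Tr[X^\dagger\bar SX\bar S].
\end{equation}
For the first, view $X/\|X\|_2$ as a bipartite unit vector, and let the players measure with $(S_{z,a})_a$ and $(S_{z',a'}^{\mathsf T})_{a'}$, completed arbitrarily to measurements. For the second, sum over all answer pairs instead of the winning ones.

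Because $Y$ commutes with the $U_z$,
\begin{equation}\label{eq:small-mass}
\Tr[\bar SY^2]=\frac1N\sum_{z,a}\Tr[P_{z,a}Y^2]\leq\frac1N.
\end{equation}
Let $\Pi$ be the spectral projection of $\bar S$ for eigenvalues greater than $\sqrt\omega$. Then $\|\Pi Y\|_2^2\leq1/(N\sqrt\omega)$, so the first bound in~\eqref{eq:two-bounds} gives $\mathsf n(\Pi Y)^2\leq\sqrt\omega/N$. Also $(I-\Pi)\bar S(I-\Pi)\leq\sqrt\omega\,I$, so the second bound and~\eqref{eq:small-mass} give $\mathsf n((I-\Pi)Y)^2\leq\sqrt\omega/N$. The triangle inequality yields $N\mathsf n(Y)^2\leq4\sqrt\omega$.
\end{proof}

\section{Complete Contraction of Classical Channels}

For the rest of the paper, set
\begin{equation}
\eta_0\coloneqq\cos^2\frac\pi8=\frac12+\frac{\sqrt2}4,\qquad \eta_1\coloneqq\eta_0-10^{-3}.
\end{equation}

\begin{theorem}[Uncomputability of Complete Contraction]\label{thm:main}
There is an algorithm that maps a Turing machine to a rational classical channel $\cW$ such that $\ec(\cW)=\eta_0$ if the machine halts, and $\ec(\cW)\leq\eta_1$ otherwise. In particular, no algorithm computes $\ec$ for all rational classical channels within additive error $4\cdot10^{-4}$.
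\end{theorem}

We attach a channel to every agreement game and analyze it in Propositions~\ref{prop:completeness} and~\ref{prop:soundness}. Together with Proposition~\ref{prop:agreement}, these prove the theorem.

\subsection{The Channel of an Agreement Game}

The input alphabet is the disjoint union $\cX=\cX_0\sqcup\cX_1$, where $\cX_0\coloneqq H\times\Sigma$ and $\cX_1\coloneqq H$. A \emph{test} is a pair $t=(s,h)$, where $s\in H\setminus\{0\}$ and $h\colon H\times\cL\to\{\pm1\}$ satisfies
\begin{equation}\label{eq:odd}
h(z+s,\lambda)=-h(z,\lambda)\qquad\text{for all }z,\lambda.
\end{equation}
Define $c_t\colon\cX\to\{\pm1\}$ by
\begin{equation}
c_t(z,a)\coloneqq h\big(z,\ell_{z,z+s}(a)\big)\quad\text{on }\cX_0,\qquad
c_t(q)\coloneqq(-1)^{s\cdot q}\quad\text{on }\cX_1.
\end{equation}
Let $c_*$ equal $+1$ on $\cX_0$ and $-1$ on $\cX_1$. In this section, $\E$ denotes the uniform average over tests.

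\begin{definition}\label{def:channel}
On input $x$, the classical channel $\cW_\cG$ outputs $(*,c_*(x))$ with probability $1/2$. Otherwise, it draws a uniformly random test $t$ and outputs $(t,c_t(x))$.
\end{definition}

We first record the correlations $\gamma(x,x')\coloneqq\E[c_t(x)c_t(x')]$. For a uniform test, $s$ is uniform on $H\setminus\{0\}$, and for fixed $s$,
\begin{equation}\label{eq:h-moments}
\E_h[h(z,\lambda)]=0,\qquad
\E_h[h(z,\lambda)h(z',\lambda')]=\delta_{\lambda,\lambda'}(\delta_{z',z}-\delta_{z',z+s}).
\end{equation}
Consequently,
\begin{equation}\label{eq:gamma}
\gamma(x,x')\ \begin{cases}
=0&\text{if $x,x'$ lie in different parts of $\cX$},\\
=-1/(N-1)&\text{if $x,x'\in\cX_1$ are distinct},\\
\geq-1/(N-1)&\text{in all cases}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:value}
The coefficient $\ec(\cW_\cG)$ is the supremum of
\begin{equation}\label{eq:value}
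v\coloneqq\frac14\|\xi(C_*-D_*)\xi\|_1+\frac14\,\E\|\xi(C_t-D_t)\xi\|_1
\end{equation}
over operators $\xi\geq0$ with $\|\xi\|_2=1$ and projective measurements $(P_x)_{x\in\cX}$ and $(Q_x)_{x\in\cX}$. Here, for $t$ a test or $t=*$,
\begin{equation}
C_t\coloneqq\sum_xc_t(x)P_x,\qquad D_t\coloneqq\sum_xc_t(x)Q_x.
\end{equation}
\end{lemma}

\begin{proof}
Use the last expression in~\eqref{eq:forms}. The outputs depend only on the operators $\rho_x\coloneqq\langle x|\rho|x\rangle$ and $\sigma_x\coloneqq\langle x|\sigma|x\rangle$ on $R$. With $\xi=\rho_R^{1/2}$, these have the form $\xi P_x\xi$ and $\xi Q_x\xi$ for two POVMs, and every choice of $\xi,P,Q$ arises in this way. By Naimark's theorem, we can make both POVMs projective by embedding $R$ in a larger space and extending $\xi$ by zero.

If $t$ is chosen with probability $p_t$, the block of the output difference labeled by $(t,b)$ is
\[
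p_t\sum_x\frac{1+b\,c_t(x)}2(\rho_x-\sigma_x)=\frac{p_tb}2\,\xi(C_t-D_t)\xi .
\]
Summing the trace norms and dividing by two gives~\eqref{eq:value}.
\end{proof}

\subsection{Satisfiable Games}

\begin{proposition}\label{prop:completeness}
If $\cG$ is satisfiable, then $\ec(\cW_\cG)\geq\eta_0$.
\end{proposition}

\begin{proof}
Take $R=\mathbb C^H\otimes\mathbb C^d$, with $\xi$ proportional to the identity. Let $|\hat q\rangle\coloneqq N^{-1/2}\sum_z(-1)^{q\cdot z}|z\rangle$, and set
\[
P_{z,a}=\dyad z\otimes E_{z,a}\quad\text{on }\cX_0,\qquad Q_q=\dyad{\hat q}\otimes I\quad\text{on }\cX_1,
\]
with all other measurement operators zero. Then $C_*-D_*=2I$. For $t=(s,h)$, the operator $D_t$ is the shift $|z\rangle\mapsto|z+s\rangle$, and
\[
C_t=\sum_z\dyad z\otimes\sum_\lambda h(z,\lambda)E^{z,z+s}_\lambda .
\]
By satisfiability and~\eqref{eq:odd}, the blocks at $z$ and $z+s$ are negatives of each other. Thus $C_t$ and $D_t$ are anticommuting Hermitian unitaries, and $(C_t-D_t)^2=2I$. Hence $v=\frac12+\frac{\sqrt2}4$.
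\end{proof}

\subsection{Games of Small Value}

\begin{proposition}\label{prop:soundness}
Every agreement game satisfies $\ec(\cW_\cG)\leq\eta_0$. If $\omega^*(\cG)\leq10^{-4}$, then $\ec(\cW_\cG)\leq\eta_1$.
\end{proposition}

\begin{proof}
Fix $\xi,P,Q$ as in Lemma~\ref{lem:value}. For Hermitian operators, put $\langle X,X'\rangle\coloneqq\Tr[\xi X\xi X']$. This is the symmetric positive semidefinite form that underlies the analysis of almost synchronous strategies~\cite{Vid22}. Expanding the commutator gives
\begin{equation}\label{eq:commutator}
\|X\xi\|_2^2=\langle X,X\rangle+\tfrac12\|[X,\xi]\|_2^2 .
\end{equation}
In particular, $\langle X,X\rangle\leq1$ for a Hermitian unitary $X$.

The numbers $\langle P_x,Q_{x'}\rangle=\|P_x\xi Q_{x'}\|_2^2$ form a probability distribution on $\cX\times\cX$. Let $\theta$ be the probability that $x$ and $x'$ lie in the same part of $\cX$. Write $P_{[i]}\coloneqq\sum_{x\in\cX_i}P_x$, and likewise $Q_{[i]}$. At least one of $x,x'$ lies in $\cX_1$ with probability at least $1-\theta$. Exchanging $P$ and $Q$ changes neither $v$ nor $\theta$, so we may assume that
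\begin{equation}\label{eq:wlog}
\|\xi Q_{[1]}\|_2^2\geq\frac{1-\theta}2 .
\end{equation}

\medskip\noindent\emph{Step 1: The deficit $\eta_0-v$.}
For each $t$, including $*$, choose a Hermitian unitary $B_t$ with $\|\xi(C_t-D_t)\xi\|_1=\langle B_t,C_t-D_t\rangle$. Since $\langle C_*,D_*\rangle=2\theta-1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:side}
\langle B_*,C_*-D_*\rangle\leq\sqrt{4-4\theta}\leq2-\theta .
\end{equation}
From now on, $t$ is a random test and we drop it from the notation. Define
\begin{align}
\mu&\coloneqq\E\big[4-2\langle C,D\rangle-2\sqrt2\,\langle B,C-D\rangle\big],\label{eq:mu}\\
\varepsilon_C&\coloneqq1-\E\langle C,C\rangle=\tfrac12\E\|[C,\xi]\|_2^2,
\end{align}
and define $\varepsilon_D$ in the same way. The inequality $2\sqrt2\langle B,C-D\rangle\leq2\langle B,B\rangle+\langle C-D,C-D\rangle$ implies that
\begin{equation}\label{eq:eps}
0\leq\varepsilon_C+\varepsilon_D\leq\mu .
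\end{equation}
By~\eqref{eq:gamma} and $N\geq4$, we have $\E\langle C,D\rangle=\sum_{x,x'}\gamma(x,x')\langle P_x,Q_{x'}\rangle\geq-\theta/3$. Substituting this, \eqref{eq:side}, and~\eqref{eq:mu} into~\eqref{eq:value} gives
\begin{equation}\label{eq:deficit}
\eta_0-v\geq\frac\theta4-\frac\theta{12\sqrt2}+\frac\mu{8\sqrt2}\geq\frac\theta6+\frac\mu{12}.
\end{equation}
This proves the first claim. For the second, we show that $\theta$ and $\mu$ cannot both be small.

\medskip\noindent\emph{Step 2: Approximate anticommutation.}
Let $Z\coloneqq(C-D)\xi-\sqrt2\,\xi B$. Applying~\eqref{eq:commutator} to $C-D$ gives
\[
\E\|(C-D)\xi\|_2^2\leq\big(2-\varepsilon_C-\varepsilon_D-2\E\langle C,D\rangle\big)+2\varepsilon_C+2\varepsilon_D .
\]
Since $\|Z\|_2^2=\|(C-D)\xi\|_2^2+2-2\sqrt2\langle B,C-D\rangle$, it follows that $\E\|Z\|_2^2\leq\mu+\varepsilon_C+\varepsilon_D\leq2\mu$. The identity
\[
(C-D)Z+\sqrt2\,ZB=(C-D)^2\xi-2\xi=-(CD+DC)\xi
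\]
then shows that
\begin{equation}\label{eq:anti}
\big(\E\|(CD+DC)\xi\|_2^2\big)^{1/2}\leq(2+\sqrt2)\sqrt{2\mu}.
\end{equation}

\medskip\noindent\emph{Step 3: Pinching.}
Define
\begin{equation}
Y\coloneqq\sum_{q\in\cX_1}Q_q\xi Q_q,\qquad
\zeta\coloneqq Q_{[0]}\xi Q_{[0]}+Y,\qquad
U_s\coloneqq Q_{[0]}+\sum_{q\in\cX_1}(-1)^{s\cdot q}Q_q .
\end{equation}
Then $(P_x)_{x\in\cX_0}$, $U$, and $Y$ satisfy the hypotheses of Lemma~\ref{lem:decoding}.We have $\varepsilon_D=\sum_{x,x'}(1-\gamma(x,x'))\|Q_x\xi Q_{x'}\|_2^2$, with all terms nonnegative. By~\eqref{eq:gamma}, $\gamma(x,x')\leq0$ for every block that is removed in passing from $\xi$ to $\zeta$. Hence
\begin{equation}\label{eq:pinch}
\|\xi-\zeta\|_2^2\leq\varepsilon_D\leq\mu .
\end{equation}
Now consider
\[
\Xi\coloneqq CD\zeta+D\zeta C=(CD+DC)\xi+D[\xi,C]+CD(\zeta-\xi)+D(\zeta-\xi)C .
\]
By~\eqref{eq:anti}, \eqref{eq:pinch}, and the triangle inequality, followed by Cauchy--Schwarz and~\eqref{eq:eps},
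\[
\big(\E\|\Xi\|_2^2\big)^{1/2}\leq(2+\sqrt2)\sqrt{2\mu}+\sqrt{2\varepsilon_C}+2\sqrt{\varepsilon_D}
\leq\big(2\sqrt2+2+\sqrt6\big)\sqrt\mu .
\]
Therefore
\begin{equation}\label{eq:53}
\E\|\Xi\|_2^2\leq53\mu .
\end{equation}

\medskip\noindent\emph{Step 4: Applying the decoding lemma.}
Put
\[
F\coloneqq P_{[0]}C=\sum_{z,\lambda}h(z,\lambda)P^{z,z+s}_\lambda,\qquad
Y_s\coloneqq P_{[0]}U_sYP_{[0]} .
\]
Both operators are Hermitian, and $F^2=P_{[0]}$. The involution $h\mapsto-h$ preserves the distribution of tests. Under this involution, $F$ is odd, while $D\zeta$ is the sum of the even operator $U_sY$ and the odd operator $DQ_{[0]}\xi Q_{[0]}$. So the odd part of $P_{[0]}\Xi P_{[0]}$ is $FY_s+Y_sF$. Neither compressing nor taking the odd part increases the mean squared norm, and thus
\begin{equation}\label{eq:odd-part}
53\mu\geq\E\|FY_s+Y_sF\|_2^2=2\,\E\|Y_s\|_2^2+2\,\E\Tr[FY_sFY_s].
\end{equation}
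For fixed $s$, Eq.~\eqref{eq:h-moments} gives
\[
\E_h\Tr[FY_sFY_s]=\sum_{z,\lambda}\Big(\big\|P^{z,z+s}_\lambda U_sYP^{z,z+s}_\lambda\big\|_2^2-\big\|P^{z,z+s}_\lambda U_sYP^{z+s,z}_\lambda\big\|_2^2\Big).
\]
We discard the first term, average over $s\neq0$, and apply Lemma~\ref{lem:decoding} with $\omega=10^{-4}$:
\begin{equation}\label{eq:cross}
2\,\E\Tr[FY_sFY_s]\geq-\frac{2N}{N-1}\cdot4\cdot10^{-2}\geq-0.11 .
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
It remains to bound $\|Y_s\|_2$ from below. Since $U_s$ is a unitary commuting with $Y$,
\[
\|Y_s\|_2^2\geq\|U_sY\|_2^2-\|P_{[1]}U_sY\|_2^2-\|U_sYP_{[1]}\|_2^2=\|Y\|_2^2-2\|P_{[1]}Y\|_2^2 .
\]
The decomposition $\xi Q_{[1]}=Y+(\xi-\zeta)Q_{[1]}$ is orthogonal in the Hilbert--Schmidt inner product. With~\eqref{eq:wlog} and~\eqref{eq:pinch}, it yields
\[
\|Y\|_2^2\geq\frac{1-\theta}2-\mu,\qquad
\|P_{[1]}Y\|_2^2\leq2\|P_{[1]}\xi Q_{[1]}\|_2^2+2\mu\leq2\theta+2\mu .
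\]
Hence $2\|Y_s\|_2^2\geq1-9\theta-10\mu$. Combining this with~\eqref{eq:odd-part} and~\eqref{eq:cross}, we find that $63\mu+9\theta\geq0.89$. Finally, \eqref{eq:deficit} gives
\[
\eta_0-v\geq\frac{63\mu+9\theta}{756}\geq\frac{0.89}{756}>10^{-3}.\qedhere
\]
\end{proof}

\section{Expansion Coefficients and Contraction Gaps}

We now amplify Theorem~\ref{thm:main} to an arbitrary multiplicative gap for the two quantities in~\eqref{eq:doeblin-bounds}. Both reductions use the same linear-algebraic construction.

\subsection{Amplification}\label{sec:amplification}

Let $\cW$ be the channel from Theorem~\ref{thm:main}, with alphabets $\cX$ and $\cY$, and write $\eta\coloneqq\ec(\cW)$. Let $\mathsf Z$ be the space of traceless diagonal matrices on $\mathbb C^\cX$. For $k\geq1$, define $A\coloneqq\mathbb C^{\cY^k}\oplus\mathbb C^{\cX^k}$, let $\Pi_1,\Pi_2$ be the projections onto its two summands, and set
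\begin{equation}
\mathsf S\coloneqq\big\{2^k\cW^{\otimes k}(Z)\oplus Z:Z\in\mathsf Z^{\otimes k}\big\}\subset\Lin(A),\qquad
g\coloneqq\frac1{1+(2\eta)^k}.
\end{equation}
Every matrix in $\mathsf S$ is diagonal, and each of its two blocks is traceless. Also, $2^{-k-1}\leq g\leq1$.

\begin{lemma}\label{lem:amplify}
Over all $R$ and all nonzero $M\in\Lin(R)\otimes\mathsf S$,
\begin{equation}
\inf\frac{\|\Pi_2M\Pi_2\|_1}{\|M\|_1}=g .
\end{equation}
The infimum is unchanged if $M$ is required to be Hermitian.
\end{lemma}

\begin{proof}
It suffices to show that the supremum of $\|\cW^{\otimes k}(Z)\|_1/\|Z\|_1$ over $Z\in\Lin(R)\otimes\mathsf Z^{\otimes k}$ is $\eta^k$ and is approached by Hermitian $Z$. For the upper bound, apply the $k$ channels one at a time, treating all other factors as part of the reference. The partial trace over the current factor vanishes at every step, so Lemma~\ref{lem:forms} supplies a factor $\eta$ each time.

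For the lower bound, take a nearly optimal Hermitian operator in~\eqref{eq:forms} and dephase its input system. This preserves the output, does not increase the trace norm, and produces an element of $\Lin(R)\otimes\mathsf Z$. Now take its $k$th tensor power.
\end{proof}

Let $g_i\coloneqq1/(1+(2\eta_i)^k)$ for $i=0,1$. Since $2\eta_0>2\eta_1>1$, the ratio $g_1/g_0$ tends to infinity with $k$. Given an integer $K\geq1$, we can therefore compute $k$ and a rational $b_0>0$ such that
\begin{equation}\label{eq:g-gap}
g\leq b_0\quad\text{if the machine halts},\qquad g\geq2Kb_0\quad\text{otherwise}.
\end{equation}

We also need a way to test membership in $\mathsf S$. This space has a basis of rational diagonal matrices. We can thus compute an orthogonal basis $G_1,\dots,G_J$ of $\mathsf S^\perp$ consisting of Hermitian matrices over $\mathbb Q(i)$ with $\|G_j\|_\infty\leq1$, and an integer $L\geq\max_j\|G_j\|_1/\Tr[G_j^2]$. For $M\in\Lin(R\otimes A)$, define
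\begin{equation}
\Delta(M)\coloneqq\sum_j\big\|\Tr_A[G_jM]\big\|_1,\qquad
M'\coloneqq M-\sum_j\Tr_A[G_jM]\otimes\frac{G_j}{\Tr[G_j^2]} .
\end{equation}
Then, whatever the dimension of $R$,
\begin{equation}\label{eq:membership}
M'\in\Lin(R)\otimes\mathsf S,\qquad\|M-M'\|_1\leq L\Delta(M).
\end{equation}

\subsection{Complete Expansion Coefficients}

\begin{theorem}[Inapproximability of Complete Expansion]\label{thm:expansion}
There is an algorithm that maps a Turing machine and an integer $K\geq1$ to a rational measurement channel $\cM$ and a rational $b>0$ such that $0<\xc(\cM)\leq b$ if the machine halts, and $\xc(\cM)\geq Kb$ otherwise.
\end{theorem}

\begin{proof}
Let $O_1,\dots,O_m$ list the operators $\dyad x$ for $x\in\cX^k$ and $2LG_j$ for $j\leq J$. Let $\cM$ be the measurement with the $2m$ POVM elements $\frac1{2m}\big(I\pm\frac{O_i}{2L}\big)$. Put $\varphi(M)\coloneqq\sum_{x\in\cX^k}\|\langle x|M|x\rangle\|_1$. This seminorm is at most $\|M\|_1$, and it equals $\|\Pi_2M\Pi_2\|_1$ on $\Lin(R)\otimes\mathsf S$.

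If $\Tr_A[M]=0$, then~\eqref{eq:membership} and Lemma~\ref{lem:amplify} give
\begin{align*}
2Lm\,\|\cM(M)\|_1&=\varphi(M)+2L\Delta(M)\\
&\geq\varphi(M')+\|M-M'\|_1\\
&\geq g\|M'\|_1+\|M-M'\|_1\geq g\|M\|_1 .
\end{align*}
On $\Lin(R)\otimes\mathsf S$, both $\Tr_A$ and $\Delta$ vanish, so Lemma~\ref{lem:amplify} shows that the constant $g$ is optimal even for Hermitian $M$. Thus $\xc(\cM)=g/(2Lm)$. By~\eqref{eq:g-gap}, we may take $b=b_0/(2Lm)$.
\end{proof}

\subsection{Contraction Gaps}

\begin{theorem}[Inapproximability of the Contraction Gap]\label{thm:gap}
There is an algorithm that maps a Turing machine and an integer $K\geq1$ to a rational quantum channel $\cN$ and a rational $b>0$ such that $0<1-\ec(\cN)\leq b$ if the machine halts, and $1-\ec(\cN)\geq Kb$ otherwise.
\end{theorem}

\begin{proof}
The channel has two components. The first forces the overlap operator~\eqref{eq:overlap} to lie near $\mathsf S$. The second, which is applied rarely, erases the block $\Pi_2$.

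For each $j$ and each sign, choose a matrix $V_{j,\pm}$ with $V_{j,\pm}^\dagger V_{j,\pm}=(I\pm G_j)/(2J)$. Rectangular matrices over $\mathbb Q(i)$ with this property can be computed from an LDL decomposition and the four-square theorem. We pad them with zero rows to a common size. Define
\begin{align}
\cN_0(\rho)&\coloneqq\bigoplus_{j,\pm}V_{j,\pm}\rho V_{j,\pm}^\dagger,\qquad
\cN_1(\rho)\coloneqq\Pi_1\rho\Pi_1\oplus\Tr[\Pi_2\rho],\\
\cN(\rho)&\coloneqq(1-\kappa)\cN_0(\rho)\oplus\kappa\,\cN_1(\rho).
\end{align}
Here $\kappa\in(0,1/2]$ is rational and small enough that $r\coloneqq2JL\sqrt\kappa$ satisfies $4\sqrt r\leq2^{-k-2}$. In particular, $4\sqrt r\leq g/2$. We will prove that
\begin{equation}\label{eq:sandwich}
\frac{\kappa g}2\leq1-\ec(\cN)\leq\kappa g .
\end{equation}
The theorem then follows from~\eqref{eq:g-gap} with $b=\kappa b_0$.

Consider states with $\rho_R=\sigma_R$ and an overlap operator $M_{A'A}$. Let $e_i\coloneqq1-T(\cN_i(\rho),\cN_i(\sigma))$. By Lemma~\ref{lem:forms}, $1-\ec(\cN)$ is the infimum of $e\coloneqq(1-\kappa)e_0+\kappa e_1$ over such pairs. For any operator $V$ acting on $A$, Eq.~\eqref{eq:uhlmann} gives
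\begin{equation}\label{eq:kraus-fidelity}
f(V\rho V^\dagger,V\sigma V^\dagger)=\big\|\Tr_A[V^\dagger VM]\big\|_1 .
\end{equation}
Since $f$ is additive over direct sums,
\begin{equation}\label{eq:f0}
f(\cN_0(\rho),\cN_0(\sigma))=\frac1{2J}\sum_{j,\pm}\big\|\Tr_A[M]\pm\Tr_A[G_jM]\big\|_1\geq\frac{\Delta(M)}J .
\end{equation}

For the upper bound in~\eqref{eq:sandwich}, take a Hermitian $M\in\Lin(A')\otimes\mathsf S$ with $\|M\|_1=1$ and use the states from~\eqref{eq:code}. The sum in~\eqref{eq:f0} vanishes, so $e_0=0$. Since $\Tr_A[\Pi_1M]=0$, Eq.~\eqref{eq:kraus-fidelity} shows that the first blocks of $\cN_1(\rho)$ and $\cN_1(\sigma)$ are orthogonal. Each second block has trace $\Tr[\Pi_2|M|]=\|\Pi_2M\Pi_2\|_1$. Hence $e\leq\kappa\|\Pi_2M\Pi_2\|_1$, and Lemma~\ref{lem:amplify} gives the upper bound.

For the lower bound, take any pair. We may assume that $e\leq\kappa$, so that $e_0\leq2\kappa$. By~\eqref{eq:uhlmann}, the fidelity in~\eqref{eq:f0} is at most $\sqrt{2e_0}\leq2\sqrt\kappa$. Thus~\eqref{eq:membership} gives $\|M-M'\|_1\leq r$ and $\|M'\|_1\geq1-r$.

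Let $\rho^{(i)}\coloneqq\Tr_A[\Pi_i\rho]$ and $\sigma^{(i)}\coloneqq\Tr_A[\Pi_i\sigma]$ for $i=1,2$. These operators on $R$ are purified by $\Pi_i|\psi\rangle$ and $\Pi_i|\phi\rangle$, so $f_i\coloneqq f(\rho^{(i)},\sigma^{(i)})=\|\Pi_iM\Pi_i\|_1$. Because $M'$ is block diagonal and obeys Lemma~\ref{lem:amplify},
\begin{equation}
f_1+f_2\geq\|M'\|_1-r\geq1-2r,\qquad f_2\geq g\|M'\|_1-r\geq g-2r .
\end{equation}
The first inequality and~\eqref{eq:uhlmann} imply that $T(\rho^{(1)}\oplus\rho^{(2)},\sigma^{(1)}\oplus\sigma^{(2)})\leq2\sqrt r$.

Finally, $e_1$ is a sum of two nonnegative contributions, one from each output block of $\cN_1$. Keeping only the second,
\[
e_1\geq\frac{\Tr[\rho^{(2)}]+\Tr[\sigma^{(2)}]}2-\frac{\|\rho^{(2)}-\sigma^{(2)}\|_1}2
\geq f_2-2\sqrt r\geq g-4\sqrt r\geq\frac g2 .
\]
So $e\geq\kappa g/2$, which proves~\eqref{eq:sandwich}.
\end{proof}

\subsection{What Remains Computable}

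Two natural strengthenings of Theorem~\ref{thm:main} are impossible: the ratio $\eta_0/\eta_1$ cannot exceed two, and $\eta_0$ cannot equal one. We include the elementary proofs for completeness. The criterion in Item~2 is familiar from entanglement-assisted zero-error coding~\cite{Duan09,DSW13}.

\begin{proposition}\label{prop:positive}
Let $\cN_{A\to B}$ be a channel with Kraus operators $(V_i)_i$.
\begin{enumerate}
\item The SDP $\nu(\cN)\coloneqq\min_{X=X^\dagger}\|\cN-\mathcal R^X\|_\diamond$ satisfies $\ec(\cN)\leq\nu(\cN)\leq2\ec(\cN)$.
\item We have $\ec(\cN)<1$ if and only if $\operatorname{span}\{V_i^\dagger V_j\}_{i,j}=\Lin(A)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\mathcal R^X$ annihilates every $M$ with $\Tr_A[M]=0$, so $\ec\leq\nu$. Now take $X=\cN(\tau)$ for a state $\tau$. The diamond norm of a difference of channels is attained at a state $\rho_{RA}$, so $\nu\leq\|\cN(\rho_{RA}-\rho_R\otimes\tau)\|_1\leq2\ec$.

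For Item~2, let $\widehat\cN(\rho)=\sum_{i,j}\Tr[V_j^\dagger V_i\rho]\,|i\rangle\!\langle j|$ be the complementary channel. The span condition says that $\widehat\cN$ is injective. By~\eqref{eq:uhlmann}, a pair with overlap operator $M$ satisfies $f(\cN(\rho),\cN(\sigma))=\|\widehat\cN(M)\|_1$. If $\widehat\cN$ has a linear left inverse $\mathcal I$, this is at least $1/\|\mathcal I\|_\diamond$, and so $\ec<1$. Otherwise, the kernel of $\widehat\cN$ contains a Hermitian $M$ with $\|M\|_1=1$, and~\eqref{eq:code} gives a pair with orthogonal outputs.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Limits of Doeblin Bounds}

By a \emph{Doeblin hierarchy}, we mean real functions $\beta_1,\beta_2,\dots$ on rational channels such that $\ec(\cN)\leq1-\beta_m(\cN)$ always holds and $\beta_m(\cN)$ can be computed to any precision from $m$ and $\cN$. We impose no limit on the running time. A single coefficient such as $\alpha$ is a special case.

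\begin{corollary}\label{cor:hierarchy}
Let $\beta\coloneqq\sup_m\beta_m$ for a Doeblin hierarchy. There is a classical channel with $1-\beta(\cW)\geq\ec(\cW)+10^{-3}$. For every integer $K\geq1$, there is a quantum channel with $\ec(\cN)<1$ and
\begin{equation}
\beta(\cN)\leq\frac{1-\ec(\cN)}K .
\end{equation}
\end{corollary}

\begin{proof}
Consider the machines whose channel in Theorem~\ref{thm:main} satisfies $1-\beta(\cW)<\eta_0$. This set is recursively enumerable and contains no halting machine. The set of nonhalting machines is not recursively enumerable, so one of them is missed. Its channel satisfies $1-\beta(\cW)\geq\eta_0\geq\ec(\cW)+10^{-3}$. For the second claim, argue in the same way with Theorem~\ref{thm:gap} and the condition $\beta(\cN)>b$.
\end{proof}

Let $\eta_{\Tr}(\cN,r)$ denote the supremum in~\eqref{eq:def-ec} restricted to $\dim R=r$.

\begin{corollary}\label{cor:dimension}
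There is no computable function $r$ such that $\eta_{\Tr}(\cW,r(\cW))>\ec(\cW)-10^{-3}$ for every rational classical channel $\cW$.
\end{corollary}

\begin{proof}
Otherwise, a machine would halt if and only if its channel satisfies $\eta_{\Tr}(\cW,r(\cW))>\eta_1$. This is a first-order statement about finitely many real variables with algebraic coefficients, which is decidable by Tarski's theorem.
\end{proof}

\subsection{Sending One Bit with Entanglement Assistance}

\begin{corollary}\label{cor:bit}
No algorithm computes either of the following within additive error $2\cdot10^{-4}$:
\begin{enumerate}
\item the optimal entanglement-assisted success probability for sending one uniform bit through one use of a given rational classical channel;
\item the entangled value of a given game in which one player has two questions and the other has two answers.
\end{enumerate}
For rational quantum channels, no algorithm approximates the optimal error probability of the task in Item~1 within any constant factor.
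\end{corollary}

\begin{proof}
Let $R$ be the receiver's share of the entanglement. The two encodings produce states $\rho_{RA}$ and $\sigma_{RA}$ with $\rho_R=\sigma_R$. Every such pair can be produced from a shared purification of $\rho_R$. By the Holevo--Helstrom theorem and Lemma~\ref{lem:forms}, the optimal success probability is $\frac12(1+\ec)$. Theorems~\ref{thm:main} and~\ref{thm:gap} now give the claims about channels.

For Item~2, give Alice a uniform bit $m$, and independently give Bob a test or the symbol $*$, distributed as in Definition~\ref{def:channel}. Call his question $t$. They answer $x\in\cX$ and $b\in\{\pm1\}$, and they win if $b=(-1)^mc_t(x)$. Alice's two measurements leave Bob with unnormalized states $(\rho_x)_x$ and $(\sigma_x)_x$, which are arbitrary apart from summing to the same state. Optimizing over Bob's observables gives the bias~\eqref{eq:value}. The entangled value is therefore $\frac12(1+\ec(\cW_\cG))$.
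\end{proof}

Neither parameter in Item~2 can be lowered: if a player has only one question or only one answer, the entangled value equals the classical value.

\subsection{Decoupled Indistinguishability Times}

For a channel $\cN_{A\to A}$, the decoupled indistinguishability time $t^T_{\text{d-i}}(\cN,\delta)$ of~\cite{GHNW} counts the iterations needed to bring every pair of states with equal reference marginals within trace distance $\delta$. By Lemma~\ref{lem:forms}, it is the least $n$ with $\ec(\cN^n)\leq\delta$.

\begin{corollary}
The function $\cW\mapsto t^T_{\text{\rm d-i}}(\cW,0.853)$ is uncomputable on finite classical Markov chains with rational transition probabilities.
\end{corollary}

\begin{proof}
Make the two alphabets in Theorem~\ref{thm:main} equal in size by duplicating an input letter or adding unused output letters. This leaves $\ec$ unchanged. Since $\eta_1<0.853<\eta_0$, the time equals one if and only if the machine does not halt.
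\end{proof}

\section{Conclusion}

\subsection{Summary}

We have shown that the complete trace-distance contraction coefficient is uncomputable to a fixed, explicit precision, already for classical channels. For quantum channels, the contraction gap and the complete expansion coefficient cannot be approximated within any constant factor. The looseness of the quantum Doeblin and reverse Doeblin bounds is thus shared by every computable bound on these quantities.

\subsection{Open Questions}

\begin{enumerate}
\item By Theorem~\ref{thm:main} and Proposition~\ref{prop:positive}, the best factor within which a computable upper bound can approximate $\ec$ lies between $1.001$ and $2$. What is it?

\item The contraction gaps in Theorem~\ref{thm:gap} are very small, and our proof does not exclude a nonlinear comparison. Is there a computable $\beta$ with $\beta\leq1-\ec\leq C\beta^{c}$ for universal constants $C,c>0$?

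\item Does Theorem~\ref{thm:gap} hold for classical channels?

\item Can the exponential decay rate of $1-\ec(\cN^{\otimes n})$ be computed?
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:agreement}}\label{app:agreement}

Start with the game from Fact~\ref{fact:mip}. If some question pair of positive probability has no winning answer, the machine does not halt. In that case, output the agreement game with $N=2^{14}$ and $\ell_{z,z'}(a)=z$, whose value is $2^{-14}$.

Otherwise, choose $H_0=\mathbb F_2^{n_0}$ with $N_0\coloneqq|H_0|\geq4$, and a surjection $z\mapsto(u_z,v_z)$ from $H_0$ onto the question pairs of positive probability. Choose a set $\Sigma_0$ with $|\Sigma_0|\geq2$ and, for each $z$, a surjection from $\Sigma_0$ onto the winning answer pairs for $(u_z,v_z)$. An answer $a$ to the question $z$ then encodes a winning pair $(i,j)$. Define $\ell_{z,z'}(a)$ to be this pair, with $i$ replaced by a blank if $u_z\neq u_{z'}$ and $j$ replaced by a blank if $v_z\neq v_{z'}$. Call the resulting agreement game $\cG_0$.

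Suppose that the machine halts. For each $z$ and each winning pair $(i,j)$, set $E_{z,a}=A^{u_z}_iB^{v_z}_j$ for one $a$ encoding that pair, and set the remaining operators to zero. By Fact~\ref{fact:mip}, this is a projective measurement with marginals $A^{u_z}$ and $B^{v_z}$. Hence $\cG_0$ is satisfiable.

Suppose that the machine does not halt. Consider a projective strategy for $\cG_0$, with state $\psi$, that loses with probability $\varepsilon$. On any fixed question pair, it loses with probability at most $\varepsilon'\coloneqq N_0^2\varepsilon$. For each question $u$ of positive probability, fix $z_u$ with $u_{z_u}=u$. Similarly, for each $v$, fix $z'_v$ with $v_{z'_v}=v$. In the original game, let Alice measure as if asked $z_u$ and return the first component, and let Bob measure as if asked $z'_v$ and return the second component.

Fix a question pair $(u,v)=(u_z,v_z)$, and denote these two measurements by $(A_i)_i$ and $(B_j)_j$. Let $(\hat A_{ij})_{i,j}$ and $(\hat B_{ij})_{i,j}$ be the players' measurements on the question $z$, with a dot denoting a summed index. For projective measurements $(X_i)_i$ and $(X'_i)_i$ of different players, $\sum_i\|(X_i-X'_i)\psi\|^2$ is twice the probability that the outcomes differ. Consider the four families of vectors
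\[
(B_jA_i\psi)_{i,j},\qquad
(B_j\hat B_{i\cdot}\psi)_{i,j},\qquad
(B_j\hat A_{i\cdot}\psi)_{i,j}=(\hat A_{i\cdot}B_j\psi)_{i,j},\qquad
(\hat A_{i\cdot}\hat A_{\cdot j}\psi)_{i,j}.
\]
The question pairs $(z_u,z)$, $(z,z)$, and $(z,z'_v)$ show, in this order, that consecutive families are within $\ell_2$ distance $\sqrt{2\varepsilon'}$. The last family equals $(\hat A_{ij}\psi)_{i,j}$, which vanishes at losing pairs. So the players lose the original game on $(u,v)$ with probability at most $18\varepsilon'$. Fact~\ref{fact:mip} forces $18\varepsilon'\geq1/2$, and therefore
\[
\omega^*(\cG_0)\leq1-\frac1{36N_0^2}.
\]

By Fact~\ref{fact:repetition}, we can compute from $N_0$ and $|\Sigma_0|$ a number $k$ such that $\omega^*(\cG_0^k)\leq10^{-4}$ in the nonhalting case. The repeated game is an agreement game over $H_0^k$, with labels formed coordinatewise. If $\cG_0$ is satisfiable, tensor products of its measurements satisfy $\cG_0^k$. We output $\cG=\cG_0^k$. \qed

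\end{document}
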